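# Growth Laws for Signature Reconstruction from Randomized Signatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The flow of a controlled differential equation yields, at each order $m$, a number $a_m$ of independent linear features of the signature of its driving path. We ask how $a_m$ can grow when the vector fields are held fixed. For arbitrary smooth vector fields on $\mathbb R^N$ we prove that either $a_m\sim c\,m^\delta$ with $\delta$ an integer, or $\log a_m\sim C\,m^{k/(k+1)}$ with $k\in\{1,\dots,N\}$. In the second case $C$ belongs to an explicit countable set. A sharp gap, given by the partition numbers, separates the two cases. For randomized signatures of depth $L$ driven by $d$-dimensional paths, with $d,N,L\ge2$, we find $a_m\sim c\,m^{LdN+N-1}$ for the exponential activation and $\log a_m\sim\pi\sqrt{2LdNm/3}$ for every analytic activation that satisfies no algebraic differential equation.

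## 1 Introduction

Smooth vector fields $V_1,\dots,V_d$ on $\mathbb R^N$ turn a Lipschitz path $X:[0,T]\to\mathbb R^d$ into features through the controlled differential equation (CDE)

$$Y_t^{y,r}=y+r\sum_{i=1}^d\int_0^tV_i(Y_s^{y,r})\,dX^i_s .$$

When the $V_i$ are untrained random networks, the solutions are called randomized signatures [CGGOT20]. Glückstad, Muça Cirone and Teichmann [GMT25] differentiate $m$ times in the scale $r$ to obtain a linear system for the $m$-th signature component of $X$. Its rank $a_m$ is the dimension of the span of the iterated vector fields $V_{w_1}\cdots V_{w_m}$. They obtain the full rank $d^m$ for $m\le N+1$ using nested exponentials. They also observe that universal identities can rule out full rank when $N$ is small.

A reservoir is drawn once and then kept. We therefore ask what it continues to deliver after full rank is lost. *Which growth laws can $a_m$ follow, and which property of a network decides between them?*

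For abstract finitely generated algebras there is no short list of growth laws. Every real polynomial degree above two occurs [BK76], as does a continuum of intermediate rates [BZ21]. For vector fields, the closest earlier work concerns particular families. Kirillov and Kontsevich [KiKo83] found intermediate growth for two generic vector fields on the line, and this was developed in [KKM90, Mo86]. The identities of vector fields on the line have recently been determined [DPWZ26]. Millionshchikov [Mi18] proved a polynomial bound for Lie algebras generated by frames of polynomial Lie algebras of finite rank. We know of no earlier classification covering all tuples of smooth vector fields.

In Section 3 we replace the iterated vector fields by their symbols and show that $a_m$ is governed by a transcendence degree. We use the rankings of Ritt and Kolchin, and the count behind Kolchin's dimension polynomial [Ko73]. Two further steps give the sharp constant: a normal form that almost preserves word length, and a specialization that removes the variables not seen by the symbols. We then carry out the computation for randomized signatures with depth.

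In Section 4 we deduce the results announced in the abstract. Theorem 4.1 is the classification, and it needs no genericity, analyticity or bracket condition. Theorem 4.2 states that growth is polynomial as soon as a single $a_m$ falls below the sequence $2,4,7,12,19,\dots$ of cumulative partition numbers. Theorem 4.4 shows that the activation selects the growth law, while depth enters the degree or the constant only through the number $LdN$ of neurons. For $m\to\infty$, this answers the question on the role of depth in [GMT25, Section 5].

Standard results used in the proofs are stated in the Appendix as (A1)–(A7).

## 2 Setting

### 2.1 Signatures and Taylor expansions

Let $\mathscr W_m$ be the set of words of length $m$ in $\{1,\dots,d\}$. For $w\in\mathscr W_m$, let $S^w$ be the corresponding iterated integral of $X$ over $[0,T]$. Let $V_w=V_{w_1}\circ\dots\circ V_{w_m}$, acting on $C^\infty(\mathbb R^N)$. For small $r$ the CDE has a solution on $[0,T]$, and Picard iteration gives

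$$\frac1{m!}\frac{d^m}{dr^m}\,g(Y_T^{y,r})\Big|_{r=0}=\sum_{w\in\mathscr W_m}V_wg(y)\,S^w .\tag{2.1}$$

We regard the scale $r$ as a parameter that may be varied.

**Definition 2.1 (Feature count).** Put $a_m=\dim\operatorname{span}\{V_w\mid w\in\mathscr W_m\}$.

Thus $a_m$ is the number of independent linear forms in $(S^w)_{w\in\mathscr W_m}$ that (2.1) supplies as $g$ and $y$ vary. Real and complex spans have the same dimension, and we work over $\mathbb C$.

### 2.2 Randomized signatures with depth

Let $\sigma:\mathbb R\to\mathbb R$ be real analytic and non-constant, and let $d,N,L\ge2$. We consider the $d$ networks

$$V_i(x)=\sigma\Big(A_i^{(L)}\sigma\big(\cdots A_i^{(2)}\sigma(D_ix)\big)\Big).\tag{2.2}$$

All matrices are $N\times N$, the $D_i$ are diagonal, and the weights are independent with absolutely continuous laws. The case $L=2$ is the model of [GMT25]. The following properties hold almost surely, and we assume them throughout:

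- all the matrices are invertible;
- no $A_i^{(l)}$ has a zero entry;
- the $dN$ diagonal entries of the $D_i$ are linearly independent over $\mathbb Q$.

For each of the $LdN$ neurons $\nu$, let $z_\nu(x)$ be its input and put $\sigma_{\nu,n}=\sigma^{(n)}(z_\nu)$. Then

$$\nabla\sigma_{\nu,n}=\sigma_{\nu,n+1}\nabla z_\nu ,\tag{2.3}$$

and $\nabla z_\nu$ is a polynomial in the $\sigma_{\mu,1}$ of earlier layers of the same network. Hence the derivatives of $V_i$ of order at most $n$ are polynomials in the $\sigma_{\nu,0},\dots,\sigma_{\nu,n}$. These polynomials depend only on the weights. They remain valid if each neuron is given its own activation.

We call $\sigma$ *differentially transcendental* if $\tau,\sigma(\tau),\sigma'(\tau),\dots$ are algebraically independent functions of $\tau$, and *differentially algebraic* otherwise. The functions $\exp$, $\tanh$, $\sin$ and softplus are differentially algebraic. By Hölder's theorem, $1/\Gamma$ is differentially transcendental.

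## 3 Growth of iterated vector fields

### 3.1 Symbols

Let $\mathbb F\supset\mathbb C$ be a field with commuting $\mathbb C$-linear derivations $\partial_1,\dots,\partial_N$. Let $V_i=\sum_jV_i^j\partial_j$, not all zero, be elements of the ring $\mathbb F[\partial]$ of formal differential operators, and define $a_m$ as before. This setting includes analytic vector fields. Smooth ones are reduced to it in Section 4.

Put $\mathbb K=\mathbb F(p_1,\dots,p_N)$, with $\partial_jp_l=0$. The *symbol* of a non-zero operator is its top-order part, with $\partial_j$ replaced by $p_j$. A vector field $W$ has symbol $H_W=\langle p,W\rangle$. The derivations

$$\Delta_i=\sum_jV_i^j\,\partial_j-\sum_j(\partial_jH_{V_i})\frac{\partial}{\partial p_j}$$

of $\mathbb K$ satisfy $\Delta_iH_W=H_{[V_i,W]}$. We write $\Delta_v$ for their composition along a word $v$.

Let $G_m$ be the $\mathbb C$-span of the symbols of the non-zero elements of $\operatorname{span}\{V_w\mid w\in\mathscr W_m\}$. Put

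$$P_s=\mathbb C(G_m:m\le s),\qquad P=\bigcup_sP_s,\qquad t(s)=\operatorname{trdeg}_{\mathbb C}P_s .$$

**Lemma 3.1.** *We have $\dim G_m=a_m$, $G_mG_{m'}\subset G_{m+m'}$ and $\Delta_iG_m\subset G_{m+1}$. Every element of $G_m$ is a linear combination of products of at most $2m$ factors $\Delta_vc$, where $c$ is one of the $p_j,V_i^j$ and the words $v$ have total length at most $m$.*

*Proof.* The space $G_m$ is the associated graded space for the filtration by order, and symbols are multiplicative. If an operator $T$ has symbol $f$, then $\Delta_if$ is either zero or the symbol of $[V_i,T]$. For the last claim, use

$$V_i\circ f\partial^\alpha=(V_if)\partial^\alpha+\sum_jfV_i^j\,\partial_j\partial^\alpha .$$

By induction, the coefficient of $\partial^\alpha$ in $V_w$ is a sum of products of $|\alpha|$ factors $\Delta_vV_i^j$, with total word length $m-|\alpha|$. ∎

### 3.2 A normal form for derivatives

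The iterated commutators of the $\Delta_i$ span a $\mathbb K$-space of dimension at most $2N$. Choose such commutators $E_1,\dots,E_n$, of lengths $\ell_1,\dots,\ell_n$, so that for every $s$ those with $\ell_j\le s$ form a basis of the span of the commutators of length at most $s$. Then

$$\Delta_i=\sum_{\ell_j=1}c_i^jE_j,\qquad [E_i,E_j]=\sum_{\ell_h\le\ell_i+\ell_j}c_{ij}^hE_h,\qquad E_jP_s\subset P_{s+\ell_j}.\tag{3.1}$$

Let $c_1,\dots,c_q$ be any finite list in $\mathbb K$ that contains these coefficients, the $p_j$ and the $V_i^j$.

Fix $\eta\in(0,1)$. Choose numbers $\lambda_j\in(\ell_j+\eta/2,\ell_j+\eta)$ and $\mu_l\in(0,1)$ that are linearly independent over $\mathbb Q$. There is $\gamma>0$ such that $\lambda_h\le\lambda_i+\lambda_j-\gamma$ whenever $\ell_h\le\ell_i+\ell_j$.

A *derivative* is an expression $E_{j_1}\cdots E_{j_r}c_l$ with $r\ge0$. Its *index* is $\theta=(\alpha,l)$, where $\alpha_j$ counts the occurrences of $E_j$. Its *size* is $|\theta|=\lambda\cdot\alpha+\mu_l$. Distinct indices have distinct sizes, and only finitely many derivatives have size below a given bound. Put

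$$y_\theta=E_1^{\alpha_1}\cdots E_n^{\alpha_n}c_l,\qquad \theta+\beta=(\alpha+\beta,l).$$

We write $\mathbf 1_j$ for the unit vectors of $\mathbb N^n$. A set of indices is *upward closed* if it is stable under adding each $\mathbf 1_j$. By Dickson's lemma, such a set has finitely many minimal elements for the coordinatewise order.

Exchanging two adjacent letters in a derivative of $c_l$ produces terms $E_{I}(c_{ij}^hE_hE_{I'}c_l)$, where $I,I'$ are words. The Leibniz rule and the inequalities $\lambda_h>1>\mu_{l'}$ give the following.

> **(∗)** Two derivatives of index $\theta$ differ by a linear combination of products of two derivatives. In each product both sizes are at most $|\theta|-\gamma$, and their sum is at most $|\theta|-\gamma+1$.

Let $K_{<\theta}$ be the field generated over $\mathbb C$ by the $y_{\theta'}$ with $|\theta'|<|\theta|$. Let $K_s$ be generated by those with $|\theta'|\le s$. By (∗) and induction, these fields contain all derivatives of the respective sizes. In particular,

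$$E_jK_{<\theta}\subset K_{<\theta+\mathbf 1_j},\qquad E_jy_\theta-y_{\theta+\mathbf 1_j}\in K_{<\theta+\mathbf 1_j}.$$

Let $\mathbb L\subset\mathbb L'$ be subfields of $\mathbb K$ with $E_j\mathbb L\subset\mathbb L'$. Differentiating a minimal polynomial shows that

$$y_\theta\text{ is algebraic over }\mathbb LK_{<\theta}\quad\Longrightarrow\quad y_{\theta+\mathbf 1_j}\in\mathbb L'K_{<\theta+\mathbf 1_j}.\tag{3.2}$$

Hence the set

$$\Pi=\{\theta\mid y_\theta\text{ is algebraic over }K_{<\theta}\}$$

is upward closed. The $y_\theta$ with $\theta\notin\Pi$ and $|\theta|\le s$ form a transcendence basis of $K_s$.

**Lemma 3.2 (Normal form).** *There are constants $\Lambda,C$ and a finite set $B\subset K_\Lambda$ such that every element of $G_m$ is a linear combination of products $b\,y_{\theta_1}\cdots y_{\theta_h}$. Here $b$ is a product of at most $Cm$ elements of $B$, and*

$$\theta_i\notin\Pi,\qquad|\theta_i|>\Lambda,\qquad\sum_i(|\theta_i|-\Lambda)\le(1+2\eta)m .$$

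*Proof.* For each minimal $\pi\in\Pi$, choose a polynomial relation $Q_\pi=0$ over $\mathbb C$ among the $y_\theta$ with $|\theta|\le|\pi|$, such that $R_\pi=\partial Q_\pi/\partial y_\pi$ is non-zero in $\mathbb K$. Fix $\Lambda>1$ strictly larger than all these $|\pi|$. Call a derivative or an index *high* if its size exceeds $\Lambda$, and *low* otherwise. Let $B$ consist of the low derivatives and the $1/R_\pi$.

Give a high derivative of index $\theta$ the *cost* $|\theta|-\Lambda$, and give each element of $B$ a cost $\varepsilon>0$. Costs add in products. Let $\mathcal F_{\le u}$ and $\mathcal F_{<u}$ be the spans of the products of cost at most $u$ and less than $u$, respectively. The costs of high derivatives are bounded away from zero. We claim that the following hold when $\varepsilon$ is small enough.

*(a) Applying $E_j$ raises the cost by at most $\lambda_j$.* This is clear for derivatives. Each term of $E_j(1/R_\pi)=-R_\pi^{-2}E_jR_\pi$ consists of boundedly many factors from $B$ and one derivative of size at most $|\pi|+\lambda_j$. Since $|\pi|<\Lambda$, its cost is at most $\lambda_j$ for small $\varepsilon$.

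*(b) A high derivative of index $\theta$ equals $y_\theta$ modulo $\mathcal F_{<|\theta|-\Lambda}$.* A product in (∗) has two, one or no high factors. Its cost is accordingly at most

$$|\theta|-\gamma+1-2\Lambda,\qquad|\theta|-\gamma-\Lambda+\varepsilon,\qquad\text{or}\qquad2\varepsilon .$$

Each of these is less than $|\theta|-\Lambda$.

*(c) If $\theta\in\Pi$ is high, then $y_\theta\in\mathcal F_{<|\theta|-\Lambda}$.* By (a) and (b), this property passes from $\theta$ to $\theta+\mathbf 1_j$. It therefore suffices to treat the finitely many minimal elements of the set of high indices in $\Pi$.

Write such an index as $\theta=\pi+\beta$ with $\pi$ minimal in $\Pi$, and apply $E^\beta=E_1^{\beta_1}\cdots E_n^{\beta_n}$ to $Q_\pi=0$. The terms in which all of $E^\beta$ falls on one factor $y_\pi$ sum to $R_\pi E^\beta y_\pi$. In every other term, each factor has size less than $|\theta|$. If such a term has $h\ge2$ high factors, their total cost is at most

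$$\lambda\cdot\beta+h(|\pi|-\Lambda)<|\theta|-\Lambda .$$

So in every case the high factors together cost strictly less than $|\theta|-\Lambda$. Only finitely many terms are involved. For small $\varepsilon$, the inequality therefore survives the low factors and division by $R_\pi$. Now (b) gives (c).

Only finitely many costs lie below any bound. By (b), (c) and induction on cost, $\mathcal F_{\le u}$ is spanned by products of cost at most $u$ whose high factors are all of the form $y_\theta$ with $\theta\notin\Pi$.

Finally, Lemma 3.1 and (3.1) express elements of $G_m$ through products of at most $3m$ derivatives. Each product contains at most $m$ letters $E_j$, all with $\ell_j=1$. Its cost is therefore at most $(1+\eta+3\varepsilon)m$. Take $\varepsilon\le\eta/3$ and $C=3/\varepsilon$. ∎

### 3.3 Counting iterated vector fields

For an integer $k\ge1$ and $e>0$, put

$$C(k,e)=\frac{k+1}{k}\,\big(k\,e\,\zeta(k+1)\big)^{1/(k+1)},$$

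where $\zeta$ is the Riemann zeta function.

**Proposition 3.3.** *There are an integer $0\le k\le N$ and a rational number $e>0$ such that $t(s)\sim e\,s^k/k!$. Moreover:*

1. *If $k=0$, then $a_m\sim c\,m^\delta$ for some $c>0$ and some integer $\delta\ge0$.*
2. *If $k\ge1$, then $\log a_m\sim C(k,e)\,m^{k/(k+1)}$.*
3. *If $\operatorname{trdeg}(\mathbb K/P)<\infty$, then for every finite set $\mathcal C\subset\mathbb K$,*
$$\operatorname{trdeg}\mathbb C(\Delta_vc:c\in\mathcal C,\ |v|\le s)\le(1+o(1))\,t(s)+O(1).$$

*Proof.* **Step 1: the transcendence degree.** By (3.2), the set

$$\Pi'=\{\theta\mid y_\theta\text{ is algebraic over }PK_{<\theta}\}\supset\Pi$$

is upward closed. The $y_\theta$ with $\theta\notin\Pi'$ are algebraically independent over $P$. Put $\Sigma=\Pi'\setminus\Pi$, and let $n(s)$ count the elements of $\Sigma$ of size at most $s$.

Choose $s_1$ such that $y_\pi$ is algebraic over $P_{s_1}K_{<\pi}$ for every minimal $\pi\in\Pi'$. By (3.1) and (3.2), $y_\theta$ is algebraic over $P_{s_1+|\theta|}K_{<\theta}$ for every $\theta\in\Pi'$. Hence

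$$\operatorname{trdeg}K_s\le t(s_1+s)+\#\{\theta\notin\Pi':|\theta|\le s\}.$$

On the other hand, $P_s\subset K_{s'}$ for $s'=(1+\eta)s+1$, so

$$\operatorname{trdeg}K_{s'}\ge t(s)+\#\{\theta\notin\Pi':|\theta|\le s'\}.$$

Since $\operatorname{trdeg}K_s$ counts the indices outside $\Pi$ of size at most $s$, we obtain

$$n(s-s_1)\le t(s)\le n\big((1+\eta)s+1\big).\tag{3.3}$$

For a sufficiently large $M$, membership of $(\alpha,l)$ in $\Sigma$ depends only on $l$ and the numbers $\min(\alpha_j,M)$. So $\Sigma$ is a finite disjoint union of orthants $\theta+\mathbb N^J$ with $J\subset\{1,\dots,n\}$. It is non-empty because $t(1)\ge1$. Let $k$ be the largest dimension of these orthants. Then

$$n(s)\sim e_\eta\frac{s^k}{k!},\qquad e_\eta=\sum\prod_{j\in J}\lambda_j^{-1},$$

where the sum runs over the orthants of dimension $k$.

By (3.3), $k$ does not depend on $\eta$, and all limit points of $k!\,t(s)/s^k$ lie in $[e_\eta,(1+\eta)^ke_\eta]$. Letting $\eta\to0$ shows that the limit $e$ exists and that $e_\eta\to e$. The number of $k$-dimensional orthants stays bounded as $\eta\to0$, because each contributes at least $(1+\max_j\ell_j)^{-k}$ to $e_\eta\le e$. The rational numbers $\sum\prod_{j\in J}\ell_j^{-1}$ therefore take finitely many values and tend to $e$. Thus $e$ is rational. Also $k\le N$, since $P_s\subset\mathbb C(p,\partial^\alpha V_i^j:|\alpha|<s)$.

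For claim 3, include $\mathcal C$ in the list $c_1,\dots,c_q$. The field in question then lies in $K_{(1+\eta)s+1}$. The complement of $\Pi'$ is finite by hypothesis, so $\operatorname{trdeg}K_s\le t(s_1+s)+O(1)$. As $\eta$ is arbitrary, the claim follows.

**Step 2: the lower bound.** Choose a transcendence basis $g_1,g_2,\dots$ of $P$ greedily from $G_1,G_2,\dots$, and give an element chosen from $G_s$ the weight $s$. Exactly $t(s)$ of the elements have weight at most $s$, and $g_1$ has weight one. Any monomial in $g_2,g_3,\dots$ of weight at most $m$ can be multiplied by a power of $g_1$ to lie in $G_m$. Therefore

$$a_m\ge\#\{\text{monomials in }g_2,g_3,\dots\text{ of weight at most }m\}.\tag{3.4}$$

For $k\ge1$, (A2) gives $\log a_m\ge(C(k,e)-o(1))\,m^{k/(k+1)}$.

**Step 3: the upper bound.** By Lemma 3.2, $G_m$ lies in the polynomial ring

$$\mathcal P=K_\Lambda[y_\theta:\theta\text{ high},\ \theta\notin\Pi].$$

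Let $\Theta$ be the set of high indices outside $\Pi'$. We claim that complex numbers can be substituted for the $y_\theta$, $\theta\in\Theta$, so that the substitution is injective on $G_m$.

Let $f_1,\dots,f_r\in G_m$ be a transcendence basis of $\mathbb C(G_m)$. These elements, together with the $y_\theta$ for $\theta\in\Theta$, are algebraically independent. Take partial derivatives with respect to the transcendence basis $(y_\theta)_{\theta\notin\Pi}$. By the Jacobian criterion, the matrix $(\partial f_i/\partial y_\theta)$ has a non-zero $r\times r$ minor using only columns $\theta\notin\Theta$.

This minor lies in $\mathcal P$, so a suitable substitution keeps it non-zero. The substitution commutes with the partial derivatives just used. Hence the images of the $f_i$ are algebraically independent. Every non-zero ideal of $\mathbb C[G_m]$ contains a non-zero element of $\mathbb C[f_1,\dots,f_r]$, so the claim follows.

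Give each high $\theta\in\Sigma$ the weight $|\theta|-\Lambda$. After the substitution, Lemma 3.2 yields

$$a_m\le(Cm+1)^{|B|}\cdot\#\{\text{monomials in these }y_\theta\text{ of weight at most }(1+2\eta)m\}.$$

For $k\ge1$, apply (A2), use $e_\eta\le e$, and let $\eta\to0$. This proves claim 2.

**Step 4: the case $k=0$.** Now $P$ is algebraic over some $P_s$. The spaces $G_1,\dots,G_s$ involve only a finite set $Y$ of the variables of $\mathcal P$. Every element of every $G_m$ is a polynomial that is algebraic over $K_\Lambda(Y)$, so it involves only the variables in $Y$.

Set all other variables equal to zero in Lemma 3.2. We obtain $G_m\subset W^m$, where $W$ is the span of the monomials in $B\cup Y$ up to a fixed degree. Claim 1 follows from (A3). ∎

### 3.4 Deformations that preserve the symbols

To compute $k$ and $e$ in examples, we need to know which changes of the vector fields are invisible in the symbols. The next lemma is an infinitesimal counterpart of the uniqueness of minimal realizations [Su77]. The middle part of its proof is the classical argument that continuous derivations of formal vector fields are inner.

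Let $\mathfrak W$ be the Lie algebra of formal vector fields in $\xi_1,\dots,\xi_N$ over a field of characteristic zero. For $U,\dot U\in\mathfrak W^d$ and a Lie polynomial $u$, write

$$u(U+\tau\dot U)=U_u+\tau\dot U_u+O(\tau^2).$$

Call $U$ *full* if every finite jet of a vector field at $0$ is the jet of some $U_u$.

**Lemma 3.4.** *Let $U$ be full. Suppose that vectors $p\ne0$ and $\dot p$ satisfy*

$$\langle p,\dot U_u(0)\rangle+\langle\dot p,U_u(0)\rangle=0\quad\text{for all }u.\tag{3.5}$$

*Then there is $Z\in\mathfrak W$ with $Z(0)=0$ and $\dot U_u=[Z,U_u]$ for all $u$. If $Z=0$, then $\dot p=0$.*

*Proof.* Let $\mathfrak W_j$ consist of the fields with no terms of degree below $j$. Suppose $U_u\in\mathfrak W_{j+1}$, and apply (3.5) to $[u_1,[\dots,[u_i,u]]]$ with $i\le j$. All terms containing $U_u$ vanish at $0$. By fullness,

$$\big\langle p,[Y_1,[\dots,[Y_i,\dot U_u]]](0)\big\rangle=0\quad\text{for all }Y_1,\dots,Y_i\in\mathfrak W.$$

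Take $Y_1=\xi_a\partial_b$ with $p_b\ne0$, and take the other fields constant. This gives $\dot U_u\in\mathfrak W_j$. Hence $U_u\mapsto\dot U_u$ is well defined and extends to a continuous derivation $\Psi$ of $\mathfrak W$.

We have $\partial_a(\Psi\partial_b)=\partial_b(\Psi\partial_a)$, so there is $Z$ with $\Psi\partial_a=[Z,\partial_a]$ for all $a$. The derivation $\Psi'=\Psi-\operatorname{ad}Z$ commutes with partial differentiation, and so sends the Euler field to a constant field. After adding this constant to $Z$, the derivation $\Psi'$ kills the Euler field and therefore preserves degrees. Induction on the degree gives $\Psi'=0$.

Now (3.5) reads $\langle p,[Z,Y](0)\rangle+\langle\dot p,Y(0)\rangle=0$ for all $Y\in\mathfrak W$. Linear fields $Y$ give $Z(0)=0$, and constant fields give the last claim. ∎

### 3.5 Example: Nested exponentials

Take $\sigma=\exp$ in (2.2), so that $\sigma_{\nu,n}=h_\nu:=e^{z_\nu}$ for every $n$. The jets of the $V_i$ at $x$ are polynomials in $h(x)=(h_\nu(x))_\nu$. The same polynomials apply if we multiply the output of each neuron by a constant and let $h$ denote the new outputs.

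Put $v=\partial_1+\dots+\partial_N$. Let $\mathbb M$ be the field of meromorphic germs at $0\in\mathbb C^N$, with the derivation $v$, and let $\mathbb M_0$ be its field of constants.

**Lemma 3.5.** *The functions $x_1$ and $h_\nu$ are algebraically independent over $\mathbb M_0$. In particular, $x_1,\dots,x_N$ and the $h_\nu$ are algebraically independent over $\mathbb C$. Moreover, the pair $(v,V_2)$, expanded at $0$, is full.*

*Proof.* We use induction on the layer $l$. Modulo $\mathbb M_0$, the inputs of the first layer are rationally independent multiples of $x_1$. The inputs of layers $2,\dots,l$ are independent linear forms in the outputs of layers $1,\dots,l-1$. By the induction hypothesis, all inputs up to layer $l$ are therefore rationally independent modulo $\mathbb M_0$.

Over $\mathbb M_0$, these inputs and their exponentials generate the same field as $x_1$ and the $h_\nu$ up to layer $l$. So (A5) gives the required independence. The second statement follows because $x_j-x_1\in\mathbb M_0$. The same induction shows that the functions $\tau\mapsto h_\nu(\tau,\dots,\tau)$ are algebraically independent over $\mathbb C$.

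Suppose that a linear form on jets of some fixed order kills the jets at $0$ of all $(\operatorname{ad}v)^nV_2$. Then it kills the jets of $V_2$ along the line $(\tau,\dots,\tau)$. By the independence just proved, it kills the polynomial map that expresses these jets in terms of $h$. It therefore also kills the jets of every network obtained from $V_2$ by rescaling neurons.

Rescaling the last two layers produces the fields $\exp(\sum_j\vartheta_jy_j)\,\partial_l$ for all $\vartheta\in\mathbb C^N$ and all $l$, where $y_1,\dots,y_N$ are the outputs of layer $L-1$. Differentiating in $\vartheta$ gives all fields $y^\alpha\partial_l$. The $y_j$ are local coordinates, so the linear form is zero. ∎

**Proposition 3.6.** *For nested exponentials, $\operatorname{trdeg}P=LdN+N$.*

*Proof.* We have $P\subset\mathbb C(p,h)$. The symbols of the brackets of the $V_i$ are polynomials in the independent variables $(p,h)$. Suppose, for a contradiction, that their Jacobian matrix has rank less than $LdN+N$ everywhere.

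Label the $j$-th output neuron of network $i$ by $ij$. Multiply the output of each neuron $\nu$ by a parameter $\kappa_\nu$. Multiply layer $L-1$ of the first network by a further parameter $\varepsilon$. Then

$$V_1^j=\kappa_{1j}\exp(\varepsilon z_{1j}),$$

where $z_{1j}$ is computed without the factor $\varepsilon$. As functions of $(p,\kappa)$, the symbols of the brackets at $x=0$ still have a Jacobian matrix of deficient rank.

Evaluate this matrix at some $p\ne0$ with all $\kappa_\nu=1$. Divide the columns belonging to non-output neurons of the first network by $\varepsilon$, and let $\varepsilon\to0$. The limit exists and has a non-zero kernel vector $(\dot p,\dot\kappa)$. This means that (3.5) holds for

$$U=(v,V_2,\dots,V_d),\qquad\dot U_1^j=\dot\kappa_{1j}+\dot z_{1j},\qquad\dot U_i^j=\dot h_{ij}\quad(i\ge2).$$

Here a dot denotes the derivative in the direction $\dot\kappa$. Thus

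$$\dot h_\nu=h_\nu(\dot\kappa_\nu+\dot z_\nu),\tag{3.6}$$

and $\dot z_\nu$ is a polynomial without constant term in the outputs of earlier layers.

Lemmas 3.4 and 3.5 provide a formal field $Z$. It converges: the equations $[Z,U_u]=\dot U_u$, for $N$ brackets forming a frame at $0$, express $\nabla Z$ as an affine function of $Z$ with analytic coefficients. The equations for $U_1$ and $U_2$ are

$$vZ^j=-\dot\kappa_{1j}-\dot z_{1j},\qquad\sum_jh_{2j}\Big((Zz_{2j}-\dot\kappa_{2j}-\dot z_{2j})\,\partial_j-\partial_jZ\Big)=0.\tag{3.7}$$

Let $\mathbb L$ be generated over $\mathbb M_0$ by the $h_\nu$ of the non-output neurons. By the first equation, $v$ maps all $Z^j$ and $\partial_lZ^j$ into $\mathbb L$. By Lemma 3.5 and (A6), the $h_{2j}$ remain algebraically independent after these elements are adjoined to $\mathbb L$. Each summand in the second equation therefore vanishes:

$$\partial_lZ^j=0\quad(l\ne j),\qquad Zz_{2j}-\partial_jZ^j=\dot\kappa_{2j}+\dot z_{2j}.\tag{3.8}$$

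It follows from (3.7) that $\partial_l\dot z_{1j}=0$ for $l\ne j$. Now $\dot z_{1j}$ is a combination, with non-zero coefficients, of the $\dot h_\mu$ in layer $L-1$ of the first network. Each $\partial_l\dot h_\mu$ is $h_\mu$ times a polynomial in earlier layers. Algebraic independence gives $\partial_l\dot h_\mu=0$. Since $N\ge2$, this holds for every $l$. Thus $\dot h_\mu$ is constant, and by (3.6) it is zero.

Consequently $Z^j=-\dot\kappa_{1j}x_j$. By (3.8),

$$\sum_l\dot\kappa_{1l}\,x_l\,\partial_lz_{2j}\in\mathbb C[h]\quad\text{for all }j.$$

The matrix $(\partial_lz_{2j})$ is invertible and has entries in $\mathbb C[h]$. Lemma 3.5 now gives $\dot\kappa_{1l}=0$ for all $l$. Hence $Z=0$, so $\dot p=0$ and $\dot h_{ij}=0$ for all $i,j$.

Finally, suppose that $\dot h$ vanishes on one layer of a network. By (3.6), $\dot\kappa$ and $\dot z$ vanish on that layer. Since the weight matrices are invertible, $\dot h$ vanishes on the preceding layer. Thus $\dot\kappa=0$, a contradiction. ∎

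### 3.6 Example: Differentially transcendental activations

Now let $\sigma$ in (2.2) be differentially transcendental.

**Lemma 3.7.** *Almost surely, the functions $\sigma_{\nu,n}$ of $x$ are algebraically independent over $\mathbb C$.*

*Proof.* First regard the weights $\omega$ as variables. We show that $\omega$ and the $\sigma_{\nu,n}$ are algebraically independent functions of $(\omega,x)$. Order the neurons by layers and argue by induction.

Let $\nu$ be the last neuron in a supposed relation, and let $a$ be one of its incoming weights. View the relation as a polynomial in $a$ and the $\sigma_{\nu,n}$. Its coefficients do not depend on $a$, and by induction they are not all zero functions. For generic values of the other variables, $z_\nu$ is a non-constant affine function of $a$. We obtain an algebraic differential equation for $\sigma$, which is impossible.

Next, every $f\in\mathbb C(\omega,\sigma_{\nu,n})$ with $\nabla_xf=0$ lies in $\mathbb C(\omega)$. Otherwise, choose a variable $\sigma_{\nu,n}$ occurring in $f$ with $n$ maximal, and then with $\nu$ last. By (2.3), $\sigma_{\nu,n+1}$ occurs in $\nabla_xf$ with the non-zero coefficient $(\partial f/\partial\sigma_{\nu,n})\nabla z_\nu$.

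By (A4), each finite set of monomials in the $\sigma_{\nu,n}$ therefore has a non-zero Wronskian. This Wronskian is analytic in $(\omega,x)$, so it is a non-zero function of $x$ for almost every $\omega$. There are only countably many finite sets of monomials. ∎

Fix weights as in the lemma. Take $\mathbb F=\mathbb C(\sigma_{\nu,n})$ and $\mathbb K=\mathbb F(p)$.

**Proposition 3.8.** *We have $\operatorname{trdeg}(\mathbb K/P)<\infty$.*

*Proof.* We must show that the derivations $\mathfrak d$ of $\mathbb K$ that vanish on $P$ form a finite-dimensional $\mathbb K$-space.

**Step 1: a linear system.** For $f\in\mathbb K$, put

$$\hat f=\sum_\alpha\frac{\partial^\alpha f}{\alpha!}\,\xi^\alpha,\qquad\dot f=\sum_\alpha\frac{\mathfrak d(\partial^\alpha f)}{\alpha!}\,\xi^\alpha .$$

The tuple $\hat V$ is full over $\mathbb K$. Indeed, the jets of its brackets are polynomials in the independent variables $\sigma_{\nu,n}$, so it suffices to check that they span at one specialization. Give the output neurons of the first network the constant activation $1$, give all other neurons the activation $\exp$, and use Lemma 3.5.

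Since $\mathfrak d$ kills the symbols of all brackets, Lemma 3.4 gives $\dot V_i=[Z,\hat V_i]$ for some formal field $Z$.

Put $\phi_\nu=\dot\sigma_{\nu,0}-\hat\sigma_{\nu,1}\dot z_\nu$, with $\dot z_\nu:=0$ in the first layer. For $\nu$ in network $i$, let $b_\nu\in\mathbb F^N$ be the derivative of $V_i$ with respect to the output of $\nu$. The chain rule and (2.3) show that $(Z,\phi)$ solves the system

$$[Z,V_i]=\sum_{\nu\text{ in network }i}\phi_\nu b_\nu,\qquad\nabla\phi_\nu\wedge\nabla z_\nu=0,\tag{3.9}$$

with each coefficient $f$ replaced by $\hat f$.

If all $\phi_\nu$ vanish, induction on the layers gives $\dot\sigma_{\nu,0}=0$, and (2.3) then gives $\dot\sigma_{\nu,n}=0$. So $\mathfrak d$ is determined by $\phi$ and $\mathfrak dp$.

Let $\mathcal M$ be the $\mathbb K[\partial]$-module with generators $Z^j,\phi_\nu$ and relations (3.9). Let $\mathcal M'$ be the submodule generated by the $\phi_\nu$. Evaluating a formal solution and its derivatives at $\xi=0$ defines a $\mathbb K$-linear form on $\mathcal M$, whose restriction to $\mathcal M'$ determines $\phi$. It therefore suffices to prove that $\dim_{\mathbb K}\mathcal M'<\infty$.

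**Step 2: its characteristic variety.** By the second equation in (3.9), the characteristic variety of $\mathcal M'$ lies in the union of the lines spanned by the $\nabla z_\nu$. By (A7), it is enough to show that no $\nabla z_\nu$ is characteristic for $\mathcal M$.

Filter $\mathcal M$ by placing $Z$ in degree zero and $\phi$ in degree one. At a covector $\chi$, the leading parts of (3.9) are

$$-\langle\chi,V_i\rangle Z=\sum_{\mu\text{ in network }i}\phi_\mu b_\mu,\qquad\phi_\mu\,(\chi\wedge\nabla z_\mu)=0.\tag{3.10}$$

We show that these linear equations have only the zero solution when $\chi=\nabla z_\nu$. Lemma 3.7 and the assumptions on the weights give three facts.

- We have $\langle\nabla z_\nu,V_i\rangle\ne0$, because the variables $V_i^j$ do not occur in $\nabla z_\nu$.
- Every $b_\mu$ is non-zero. For $\mu$ in the first layer, all entries of $b_\mu$ are non-zero, and its direction depends on the variables $\sigma_{\cdot,1}$ of the output layer of its own network. Such vectors from different networks are therefore not parallel.
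- For $\nu$ in a layer $l\ge2$, the direction of $\nabla z_\nu$ depends on the variables $\sigma_{\cdot,1}$ of layer $l-1$. These do not occur in the gradients of earlier layers or of other networks. Gradients within one layer of one network are linearly independent. So the only parallel gradients are those of first-layer neurons that read the same coordinate.

If $\nu$ is not in the first layer, then $\phi_\mu=0$ for all $\mu\ne\nu$. The equation of another network gives $Z=0$, and then $\phi_\nu=0$.

If $\nu$ is in the first layer, at most one $\phi_\mu$ survives in each network. Then $Z$ is a multiple of each of two non-parallel vectors. Hence $Z=0$, and again $\phi=0$. ∎

## 4 Signature reconstruction

### 4.1 Growth laws on $\mathbb R^N$

**Theorem 4.1 (Classification).** *Let $V_1,\dots,V_d$ be smooth vector fields on $\mathbb R^N$, not all zero. Then exactly one of the following holds.*

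1. *There are $c>0$ and an integer $\delta\ge0$ such that $a_m\sim c\,m^\delta$.*
2. *There are $k\in\{1,\dots,N\}$ and a rational number $e>0$ such that*
$$\log a_m\sim\frac{k+1}{k}\,\big(k\,e\,\zeta(k+1)\big)^{1/(k+1)}\;m^{k/(k+1)}.$$

*Proof.* Consider the complex differential polynomials in $dN$ unknowns that vanish identically when the components $V_i^j$ are substituted. They form a proper radical differential ideal. By (A1), it is a finite intersection of prime differential ideals $\mathfrak p_l$. The fraction field $\mathbb F_l$ of the quotient by $\mathfrak p_l$ carries a tuple of vector fields, whose feature counts we denote by $a_m^{(l)}$.

Let $\mathcal T=\bigoplus_m\mathcal T_m$ be the free associative algebra on $d$ letters. Let $J_l$ be the ideal spanned by the homogeneous elements that vanish in $\mathbb F_l[\partial]$. The coefficients of $V_w$ are universal differential polynomials in the $V_i^j$, so

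$$a_m=\dim\Big(\mathcal T\Big/\bigcap_lJ_l\Big)_m .$$

Discard redundant ideals from the intersection. In particular, this removes any component on which all the $V_i$ vanish. For each remaining $l$, choose a homogeneous element $T_l\notin J_l$, of degree $m_l$, that lies in all the other ideals.

Each $\mathbb F_l[\partial]$ is a domain. Hence $(u_l)\mapsto\sum_lT_lu_l$ is an injection of $\bigoplus_l(\mathcal T/J_l)_{m-m_l}$ into $(\mathcal T/\bigcap_lJ_l)_m$. Therefore

$$\sum_la^{(l)}_{m-m_l}\le a_m\le\sum_la_m^{(l)} .$$

Proposition 3.3 applies to each summand, and its asymptotics are unchanged by a bounded shift in $m$. ∎

The same proof works on any $N$-dimensional manifold, and in particular on a Lie group. One takes the differential polynomials that vanish in every chart of an atlas.

Let $\operatorname{part}(j)$ be the number of partitions of $j$, with $\operatorname{part}(0)=1$.

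**Theorem 4.2 (Sharp gap).** *In case 2 of Theorem 4.1,*

$$a_m\ge\operatorname{part}(0)+\dots+\operatorname{part}(m)\qquad\text{for every }m.$$

*For $V_1=\partial_1$ and $V_2=f(x_1)\partial_2$, with $f$ analytic and differentially transcendental, equality holds for every $m$.*

*Proof.* Pass to a component $\mathbb F=\mathbb F_l$ on which $t(s)$ is unbounded. Let $L_s$ be the field generated over $\mathbb C$ by the symbols of the brackets of length at most $s$.

We first show that $\operatorname{trdeg}L_s$ is unbounded. Suppose that it is bounded. Choose brackets $W_1,\dots,W_n$ forming an $\mathbb F$-basis of the span of all brackets. For each bracket $W$, write

$$H_W=\sum_jc_W^jH_{W_j}.$$

The $H_{W_j}$ are algebraically independent over $\mathbb F$. Setting one of them equal to $1$ and the others equal to $0$ shows that, for each $j$, the family $(c_W^j)_W$ has finite transcendence degree. So the field $\mathbb F_0$ generated by all the $c_W^j$ has finite transcendence degree.

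This field is stable under each $W_i$, because

$$[W_i,W]=\sum_j(W_ic_W^j)\,W_j+\sum_jc_W^j\,[W_i,W_j].$$

Every $V_w$ is therefore an $\mathbb F_0$-combination of ordered monomials in the $W_j$. It follows that $P\subset\mathbb F_0(H_{W_1},\dots,H_{W_n})$, which contradicts the unboundedness of $t(s)$.

Suppose that $\operatorname{trdeg}L_{s+1}=\operatorname{trdeg}L_s$ for some $s\ge1$. Then the algebraic closure of $L_s$ in $\mathbb K$ is stable under the $\Delta_i$ and contains every $H_W$, which we have just excluded. So each length $s\ge2$ contributes a new algebraically independent symbol.

Length one contributes at least two. Otherwise, by homogeneity in $p$, all the $V_i$ would be constant multiples of one field, and $t(s)$ would equal $1$.

The monomials of total length $m$ in these symbols are linearly independent elements of $G_m$. Their number is the coefficient of $q^m$ in $(1-q)^{-1}\prod_{s\ge1}(1-q^s)^{-1}$, which is the stated bound.

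In the example, the operators $\prod_r\big(f^{(n_r-1)}\partial_2\big)\,\partial_1^{m-j}$, where $(n_r)$ is a partition of some $j\le m$, form a basis of the span of the $V_w$. ∎

The extremal example realizes Smith's enveloping algebra of intermediate growth [Sm76]. As an illustration of the theorem, any smooth system with $a_3\le6$ or $a_4\le11$ has polynomial growth.

**Remark 4.3 (Every exponent occurs).** Let $1\le k\le N$, and let $f(x_1,\dots,x_k)$ be analytic with algebraically independent partial derivatives. The fields $\partial_1,\dots,\partial_k,f\partial_1$ have $t(s)\sim s^k/k!$. The constant $e$ need not be an integer: the fields $\partial_1$, $\partial_2+x_1\partial_3$ and $f(x_1,x_2,x_3)\partial_4$ have $k=3$ and $e=1/2$. ∘

### 4.2 Growth laws for randomized signatures

**Theorem 4.4.** *Consider the randomized signature (2.2), with $d,N,L\ge2$. Almost surely, the following hold.*

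1. *If $\sigma$ is differentially algebraic, then $a_m\sim c\,m^\delta$ for some $c>0$ and some integer $\delta\ge0$.*
2. *If $\sigma=\exp$, then $\delta=LdN+N-1$.*
3. *If $\sigma$ is differentially transcendental, then*
$$\log a_m\sim\pi\sqrt{\tfrac23\,LdN\,m}.$$

*Proof.* In all cases,

$$P_s\subset\mathbb C(p,\sigma_{\nu,n}:n<s).\tag{4.1}$$

If $\sigma$ is differentially algebraic, the transcendence degree of the right-hand side is bounded in $s$. Proposition 3.3 gives claim 1.

For $\sigma=\exp$, Proposition 3.6 and (3.4) give $\delta\ge LdN+N-1$. Conversely, the elements of $G_m$ are polynomials of degree $O(m)$ in the $LdN+N$ variables $(p,h)$. They are homogeneous of degree $m$ in the variables of the output neurons. Hence $a_m=O(m^{LdN+N-1})$, which proves claim 2.

For claim 3, (4.1) gives $t(s)\le LdN\,s+N$. Let $\mathcal C$ consist of the $\sigma_{\nu,0}$ and the non-zero functions $V_1z_\nu$. Since

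$$\sigma_{\nu,n+1}=\frac{V_1\sigma_{\nu,n}}{V_1z_\nu},$$

the field in Proposition 3.3(3) contains every $\sigma_{\nu,n}$ with $n\le s$. Lemma 3.7 and Proposition 3.8 then give $t(s)\ge(LdN-o(1))\,s$. So $k=1$ and $e=LdN$. Finally, $C(1,e)=\pi\sqrt{2e/3}$. ∎

In particular, the depth-two nested exponentials of [GMT25] reconstruct asymptotically $c\,m^{(2d+1)N-1}$ of the $d^m$ linear features of order $m$.

**Remark 4.5 (Other architectures).** The inclusion (4.1) holds for all finite feedforward networks with analytic scalar activations, whatever their weights and shifts. Such networks therefore have $k\le1$, and when $k=1$ the constant $e$ is at most the number of neurons. This way of counting derivatives of a superposition goes back to Ostrowski [Os20]. Theorem 4.4 shows that random weights attain the bound. It also follows that no finite depth reaches the exponents $2/3,3/4,\dots$ of Remark 4.3. ∘

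## 5 Further perspectives

- **Log-signature.** Replacing words by Lie brackets gives the growth of the Lie algebra generated by the $V_i$. This can be much slower than $a_m$; it is linear in the extremal example of Theorem 4.2. Our proof uses products of symbols, and we do not know whether the Lie algebra obeys a similar classification.

- **The role of the activation.** Theorem 4.4 identifies the integer $\delta$ for the exponential only. For other differentially algebraic activations, it would be useful to relate $\delta$ to the order of the differential equation satisfied by $\sigma$.

- **Stability.** The number $a_m$ is an exact rank. How many of these features can be recovered from observations of limited precision is left open.

## Appendix: Results used in the proofs

All fields have characteristic zero.

**(A1) Ritt–Raudenbush** [Ko73, Chapter III]. In a ring of complex differential polynomials with finitely many unknowns and finitely many commuting derivations, every proper radical differential ideal is a finite intersection of prime differential ideals.

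**(A2) Weighted partitions.** Suppose that variables have positive weights, and that the number with weight at most $s$ is asymptotic to $e\,s^k/k!$, where $k\ge1$. Then the logarithm of the number of monomials of weight at most $m$ is asymptotic to $C(k,e)\,m^{k/(k+1)}$. Indeed, the logarithm of the Laplace transform of their counting measure is asymptotic to $e\,\zeta(k+1)\beta^{-k}$ as $\beta\downarrow0$, and Kohlbecker's Tauberian theorem applies [BGT87, Section 4.12].

**(A3) Kaveh–Khovanskii** [KaKh12, Sections 2 and 3]. Let $W$ be a finite-dimensional subspace of a finitely generated field extension of $\mathbb C$, and let $W^m$ be the span of its $m$-fold products. Let $G_m\subset W^m$ be subspaces with $G_1\ne0$ and $G_mG_{m'}\subset G_{m+m'}$. Then $\dim G_m\sim c\,m^\delta$ for some $c>0$ and some integer $\delta\ge0$.

**(A4) Wronskians** [Ko73, Chapter II]. Elements $f_1,\dots,f_r$ of a field with commuting derivations are linearly independent over the constants if and only if $\det(\partial^{\alpha_i}f_j)\ne0$ for some multi-indices $\alpha_1,\dots,\alpha_r$.

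**(A5) Ax** [Ax71]. In an ordinary differential field, suppose that $h_i\neq0$ and $h_i'=z_i'h_i$ for $i=1,\dots,n$, and that the $z_i$ are linearly independent over $\mathbb Q$ modulo constants. Then the $z_i$ and $h_i$ together have transcendence degree at least $n+1$ over the constants.

**(A6) Kolchin–Ostrowski** [Ko68]. Let $\mathbb L\subset\mathbb M$ be ordinary differential fields with the same constants. Let finitely many elements $f_i,h_j\in\mathbb M$ satisfy $f_i'\in\mathbb L$ and $h_j'/h_j\in\mathbb L$. If the $h_j$ are algebraically independent over $\mathbb L$, then they are algebraically independent over the field generated by $\mathbb L$ and the $f_i$.

**(A7) Characteristic varieties** [Bj79]. For a finitely generated $\mathbb K[\partial]$-module, the support of the associated graded $\mathbb K[\chi]$-module is a closed cone that does not depend on the choice of good filtration. The cone of a submodule is contained in the cone of the module. If the cone is contained in $\{0\}$, the module is finite-dimensional over $\mathbb K$.
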